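# When a Short Support Allows Faster-than-Root-n Estimation of a Functional Principal Component

Claude

*Autonomous unpublished manuscript*

**Summary.** Interpretable functional principal component analysis seeks components that vanish on part of the domain. We determine when a bound $\tau$ on the support length improves the rate of convergence. In our model, $n$ curves on $[0,1]$ are observed with Gaussian noise at $m$ equally spaced points. Each curve is a multiple of a $\beta$-Hölder target eigenfunction plus a background from a Hilbert space $H$ of smooth functions. Under moment and eigengap conditions, we bound the minimax error for the leading component above and below by a modulus of $H$. The bounds differ by one logarithm and by a loss in support length that vanishes as the constant defining the class grows. When $m\gg n^{1/(2\beta)}$, the error is $o(n^{-1/2})$ for every value of that constant if and only if no nonzero element of $H$ has support shorter than $2\tau$. For spaces defined by Fourier decay, this means that $\tau\le1/2$ and $H$ is quasi-analytic. For periodic analytic backgrounds and $\tau<1/2$, no eigengap is needed, and the best exponent valid for all values of the constant is an explicit harmonic measure.

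**Key words:** Eigengap; Functional data analysis; Harmonic measure; Minimax rate; Null region; Quasi-analytic class; Sparse PCA.

## 1. Introduction

A functional principal component (FPC) is easier to read when it is exactly zero on part of the domain, called its null region. Lin et al. (2016) produced such components by penalizing the length of their support, a method known as iFPCA. Chen and Lei (2015) used a convex relaxation, Nie and Cao (2020) a regression formulation, and Lim et al. (2026) variable projection. Battagliola and Bauer (2025) exploited block structure in the covariance. The simulations of Lin et al. and of Chen and Lei show that localization can also make estimates much more accurate. Their theorems do not explain this, since they give at best the root-$n$ rate of ordinary FPCA.

Minimax theory for discretely observed curves has developed separately. Cai and Yuan (2011) showed that the rate for the mean stops improving at $n^{-1/2}$ once each curve has about $n^{1/(2\beta)}$ measurements. Belhakem et al. (2025), Bourarach et al. (2026), Holzmann and Wilk (2026), and Yan and Yao (2026) obtained lower bounds for eigenfunctions. All contain a term of order $n^{-1/2}$. Holzmann and Wilk remark that this term requires a covariance of rank at least two. To our knowledge, it has not been determined whether a bound on the support can remove it.

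In this article, we settle when it can. The main contributions are a necessary and sufficient condition, and nearly matching upper and lower bounds on the resulting rate. The estimator that attains the upper bound is the function of shortest support that the data cannot reject as an eigenfunction. It needs neither the location nor the length of the null region. We also show that maximizing explained variance misses the gain: for Gaussian curves with a strictly positive-definite covariance, a uniformly consistent first iFPC cannot beat root-$n$, even if the null region is supplied.

The idea is that the error of an ordinary FPC has two parts. Measurement noise contributes a rough part, which is small on dense grids. Sampling the curves contributes a part of size $n^{-1/2}$, which is as regular as the background. On the null region this second part is seen almost without contamination. If it can be extrapolated from there, it can be subtracted everywhere.

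Several ingredients have precedents. Zero effects act as negative controls in Gagnon-Bartsch and Speed (2012) and Wang et al. (2017). Inactive responses improve efficiency in the envelope model of Su et al. (2016), and sparsity identifies factor rotations in Rohe and Zeng (2023). Our condition on $H$ is a continuous version of the spark condition of Donoho and Elad (2003). Describing a minimax rate by a modulus follows Donoho and Liu (1991), and power laws for analytic continuation are classical (see Trefethen, 2020). Our lower bound uses the moment matching of Lepski et al. (1999), which Kotekal and Gao (2025) applied to the related problem of estimating a null distribution.

Section 2 sets up the model and Section 3 defines the estimator. Section 4 states the general theory, which Section 5 applies to three kinds of background. Section 6 discusses limitations, and Section 7 contains the proofs.

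## 2. Preliminaries

Let $X_1,\dots,X_n$ be independent copies of a mean-zero process $X$ on $[0,1]$. We observe
$$Y_{il}=X_i(l/m)+e_{il},\qquad i\le n,\quad l\le m.$$
The errors are independent $N(0,\sigma^2)$ variables, independent of the curves, with $\sigma>0$ fixed. Limits are taken as $n,m\to\infty$.

The covariance operator $\mathcal C$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Fix $k$, write $\lambda=\lambda_k$, and let $\xi$ be a corresponding unit eigenfunction. Put $Z=\langle X,\xi\rangle$ and $\mathcal C_n=n^{-1}\sum X_i\otimes X_i$. The norm and closed unit ball of $L^2[0,1]$ are $\|\cdot\|$ and $B$. The loss of a unit function $v$ is the sine of its angle with $\xi$,
$$\ell(v,\xi)=\|v-\langle v,\xi\rangle\xi\|.$$

Let $\operatorname{supp}f=\{f\ne0\}$, and let $S(f)$ be its Lebesgue measure. For complete curves, the first iFPC of Lin et al. (2016) maximizes
$$\frac{\langle v,\mathcal C_nv\rangle}{\|v\|^2+\gamma\|v''\|^2}-\rho S(v).\tag{1}$$

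Fix $\beta>0$, and let $\|\cdot\|_\beta\ge\|\cdot\|_\infty$ be the usual Hölder norm, based on $\lceil\beta\rceil-1$ derivatives. A *background space* is a separable Hilbert space $H\neq\{0\}$ of functions with $\|f\|_\beta\le\|f\|_H$. Its closed unit ball is $B_H$. Define
$$s_H=\inf\{S(f):f\in H,\ f\ne0\},$$
$$\Omega(F;x)=\sup\{\|h\|:h\in B_H+xB,\ \operatorname{supp}h\subset F\},\qquad \Omega_s(x)=\sup_{|F|\le s}\Omega(F;x).$$
Thus $\Omega_s(x)$ measures how large a background can be when it is of size $x$ outside a set of length $s$.

Finally, set
$$p=\Big\lfloor\min\Big\{\frac m{4\lceil\beta\rceil},\,(nm)^{1/(2\beta+1)}\Big\}\Big\rfloor,\qquad \varepsilon=p^{-\beta}\asymp m^{-\beta}+(nm)^{-\beta/(2\beta+1)},$$
$$\eta=n\varepsilon^2,\qquad \delta=n^{-1/2}+\varepsilon,\qquad r(s)=n^{-1/2}\,\Omega_s(\sqrt n\,\varepsilon).$$
The ordinary rate is $\delta$, and $\varepsilon\le r(s)\le\delta$ for $s>0$. We have $\sqrt n\,\varepsilon\to0$ exactly when $m/n^{1/(2\beta)}\to\infty$.

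## 3. The Shortest Admissible Component

### 3.1. *Formulation*

Divide $[0,1]$ into $p$ equal cells. On each cell, fit a polynomial of degree $\lceil\beta\rceil-1$ to each curve by least squares. Do this once with the odd and once with the even design points, obtaining $\widehat X_i$ and $\widetilde X_i$. Let
$$\widehat{\mathcal C}=\frac1{2n}\sum_{i=1}^n(\widehat X_i\otimes\widetilde X_i+\widetilde X_i\otimes\widehat X_i),$$
and let $\widehat\lambda$ be its $k$th largest eigenvalue.

Given a positive operator $\Gamma$ and numbers $\widehat d,\kappa\ge1$, call a unit function $v$ *admissible* if, for some $\mu$,
$$|\mu-\widehat\lambda|\le\kappa\delta,\qquad\big\|(\Gamma+\eta)^{-1/2}(\widehat{\mathcal C}-\mu)v\big\|\le\kappa(\widehat d/n)^{1/2}.\tag{2}$$
The estimator $\widehat\xi$ is an admissible function whose support length is within $\varepsilon$ of the infimum. It is arbitrary if there is none. Our bounds hold simultaneously for all such choices.

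The second condition in (2) is a regularized relative of the eigenvector test of Anderson (1963). Unlike (1), it uses the data on the null region of $v$.

### 3.2. *Choice of Weights*

In the *known-space* version, $\widehat d=1$ and $\Gamma$ is the integral operator whose kernel is the reproducing kernel of $H$. Then $\Gamma^{1/2}B=B_H$.

The *adaptive* version does not use $H$. It takes
$$\Gamma=n^{-1}\sum\widehat X_i\otimes\widehat X_i,\qquad \widehat d=1+\operatorname{tr}\{\Gamma(\Gamma+\eta)^{-1}\}.$$
We put $d=1$ for the first version and $d=1+\operatorname{tr}\{\mathcal C(\mathcal C+\eta)^{-1}\}$ for the second.

## 4. Asymptotic Properties

Let $0<\tau\le1$ and $L\ge1$.

ASSUMPTION 1. *$X=A\xi+V$, where $A$ is real, $V\in H$, and $\mathbb EA^4+\mathbb E\|V\|_H^4\le L$. Also $\|\xi\|_\beta\le L$, $\lambda\ge1/L$ and $S(\xi)\le\tau$.*

ASSUMPTION 2. *$|\lambda_j-\lambda|\ge1/L$ for all $j\ne k$.*

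ASSUMPTION 3. *$\mathbb E\langle X,f\rangle^4\le L(\mathbb E\langle X,f\rangle^2)^2$ for all $f\in L^2$.*

The background $V$ need not be orthogonal to $\xi$ or independent of $A$. If $H$ is a Sobolev space containing the paths, the decomposition is no restriction. A smaller $H$ says that the variation other than $\xi$ is more regular. Assumption 1 forces $\tau\ge L^{-2}$.

THEOREM 1 (**Upper Bound**). *Suppose Assumption 1 holds, together with either Assumption 2 or $2\tau<s_H$. For the adaptive version, suppose also Assumption 3. For each $\alpha\in(0,1)$ there are positive constants $\kappa_0,c,K$, depending only on $(\alpha,L,\beta,\sigma,\tau,H)$, with the following property. If $\kappa\ge\kappa_0$ and $\kappa d\delta\le c$, then with probability at least $1-\alpha$ we have $S(\widehat\xi)\le S(\xi)+\varepsilon$ and*
$$\ell(\widehat\xi,\xi)\le K\kappa\sqrt{d/n}\;\Omega\big(\operatorname{supp}\xi\cup\operatorname{supp}\widehat\xi;\sqrt n\,\varepsilon\big)\le K\kappa\sqrt d\;r\Big(2\tau-\frac1{2L^2}\Big).\tag{3}$$

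For optimality, take $k=1$ and define
$$R_L(\tau)=\inf\Big\{t:\inf_{\widehat v}\sup_P P\{\ell(\widehat v,\xi)>t\}\le1/4\Big\}.$$
The inner infimum is over all estimators, and the supremum is over all laws satisfying Assumptions 1–3. We consider only values of $L$ for which such laws exist.

THEOREM 2 (**Minimax Rate**). *For every background space $H$ and all sufficiently large $n,m$:*

- *(i) for every $L$, $R_L(\tau)\lesssim r\{2\tau-1/(2L^2)\}$;*
- *(ii) for every $s\in(0,2\tau)$ there is an $L_0$ such that, for $L\ge L_0$,*
$$R_L(\tau)\gtrsim\varepsilon+\frac{r(s)}{\log(nm)};$$
- *(iii) if $2\tau>s_H$, then $R_L(\tau)\asymp n^{-1/2}+\varepsilon$ for all sufficiently large $L$.*

*Moreover, when $m/n^{1/(2\beta)}\to\infty$,*
$$R_L(\tau)=o(n^{-1/2})\ \text{ for every }L\quad\Longleftrightarrow\quad2\tau\le s_H.\tag{4}$$

Since $s_H\le1$, part (iii) with $\tau=1$ shows that regularity of the background never gives a fast rate by itself. The gain requires the null region. It also requires a departure from criterion (1).

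PROPOSITION 1. *Let $X$ be Gaussian with a strictly positive-definite covariance operator and a continuous leading eigenfunction $\xi$. Let $v$ be a unit maximizer of (1), for any data-dependent $\gamma\in[0,1]$ and $\rho\ge0$. If $t_n=o(n^{-1/2})$ and $t_n'\to0$, then*
$$P(\|v-\xi\|\le t_n,\ \|v-\xi\|_\infty\le t_n')\to0.$$
*The same holds if (1) is maximized over functions that vanish on the true null region.*

## 5. Applications

### 5.1. *Backgrounds with Fourier Decay*

Let $w\ge0$ be nondecreasing, with $\sum_{j\ge1}j^{2\beta}e^{-2w(j)}<\infty$. Let $H_w$ consist of the real periodic functions whose Fourier coefficients satisfy $\sum_j|f_j|^2e^{2w(|j|)}<\infty$. With a suitable multiple of this sum as squared norm, $H_w$ is a background space.

THEOREM 3 (**Quasi-Analytic Dichotomy**). *Let $H=H_w$ and $m/n^{1/(2\beta)}\to\infty$. Then $R_L(\tau)=o(n^{-1/2})$ for every $L$ if and only if*
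$$\tau\le\frac12\qquad\text{and}\qquad\sum_{j\ge1}\frac{w(j)}{j^2}=\infty.$$

### 5.2. *Analytic Backgrounds*

Take $w(j)=2\pi aj$ with $a>0$. The background is then analytic on the cylinder $\Sigma_a=\{|\operatorname{Im}z|<a\}/\mathbb Z$.

For a finite union $E$ of closed arcs of the real circle, let $u_E$ be its harmonic measure. This function is harmonic in $\Sigma_a\setminus E$, equals 1 on $E$, and equals 0 on $\partial\Sigma_a$. For $0<s<1$, put $\omega(a,s)=u_{[s/2,\,1-s/2]}(0)\in(0,1)$. Explicitly,
$$\omega(a,s)=\frac{I(0)}{I(b)},\qquad I(y)=\int_{-\infty}^y\frac{dz}{\sqrt{(b-z)(1-z)(1-k_a^2z)}},\qquad b=\operatorname{sn}^2(K_as,k_a).\tag{5}$$
Here $k_a$ is the elliptic modulus whose complete integrals satisfy $K_a'/K_a=2a$.

THEOREM 4 (**Analytic Exponent**). *Let $w(j)=2\pi aj$, $\tau<1/2$ and $m\ge n^{1/(2\beta)}$. Put $\omega=\omega(a,2\tau)$. For every $L$,*
$$R_L(\tau)\lesssim n^{-(1-\omega)/2}\,(nm)^{-\omega\beta/(2\beta+1)}.\tag{6}$$
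*The known-space estimator attains this bound under Assumption 1 alone, even with tied eigenvalues. Conversely, for every $\omega'>\omega$ and all sufficiently large $L$,*
$$R_L(\tau)\gtrsim n^{-(1-\omega')/2}\,(nm)^{-\omega'\beta/(2\beta+1)}/\log(nm).$$

The null region thus replaces the sum of the parametric and nonparametric terms by a weighted geometric mean. For $a=1/2$ and $\tau=1/4$, formula (5) gives $\omega\approx0.54$. With $\beta=2$ and $m=n$, the bound (6) is about $n^{-0.66}$.

For any finite-dimensional subspace $M$, we have $d\le1+\dim M+\mathbb E\operatorname{dist}(X,M)^2/\eta$. Taking the span of $\xi$ and the trigonometric polynomials of degree $O(\log nm)$ gives $d=O(\log nm)$. Under the conditions of Theorem 1, not knowing $H$ therefore costs a factor $O(\sqrt{\log nm})$.

With an eigengap, (6) can be attained without searching over supports. Algorithm 1 uses the random sampling idea of Fischler and Bolles (1981).

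> **Algorithm 1** Extrapolation from the Null Region
>
> (1) Compute the $k$th unit eigenfunction $\widetilde\xi$ of $\widehat{\mathcal C}$. Let $\mathcal T$ be the set of trigonometric polynomials of degree at most $K_1\log(nm)$ with $\|f\|_H\le K_2n^{-1/2}$.
>
> (2) Draw $\lceil K_4\log(nm)\rceil$ uniform points. If some $f\in\mathcal T$ has $|\widetilde\xi-f|\le K_3\varepsilon$ at all of them, choose one and record $v=(\widetilde\xi-f)1\{|\widetilde\xi-f|>K_3\varepsilon\}$.
>
> (3) Run step (2) $\lceil(nm)^{K_5}\rceil$ times. Normalize and output the recorded function of shortest support.

PROPOSITION 2. *In the setting of Theorem 4, suppose Assumptions 1 and 2 hold. For each $\alpha\in(0,1)$ there are constants $K_1,\dots,K_5$ such that, for large $n,m$, Algorithm 1 has loss at most a constant times the right side of (6) with probability at least $1-\alpha$.*

The algorithm needs polynomially many convex feasibility problems, each in $O(\log nm)$ variables, and as many evaluations of $S$.

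### 5.3. *Finite Rank and Fixed Processes*

The threshold $1/2$ is the price of uniformity. For a fixed process, a much smaller null region can suffice.

THEOREM 5 (**Fixed Process**). *Fix a law for which $\lambda>0$ is simple and $N=\{\xi=0\}$ has positive measure. Let $\kappa\to\infty$ arbitrarily slowly, with $\kappa\delta\to0$.*

- *(i) Suppose $\mathcal C$ has finite rank at least two, $\mathbb E\|X\|^4<\infty$, and the eigenfunctions with positive eigenvalues are $\beta$-Hölder. If those other than $\xi$ are linearly independent in $L^2(N)$, the adaptive estimator satisfies $\ell(\widehat\xi,\xi)=O_P(\kappa\varepsilon)$.*
- *(ii) Suppose Assumption 1 holds with the analytic space of Section 5.2, and $m\ge n^{1/(2\beta)}$. Then the known-space estimator satisfies $\ell(\widehat\xi,\xi)=O_P(\kappa n^{-(1-\omega')/2}\varepsilon^{\omega'})$ for every $\omega'<\omega\{a,S(\xi)\}$.*

*In both cases $|\operatorname{supp}\widehat\xi\,\triangle\operatorname{supp}\xi|\to0$ in probability.*

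In (i), which covers components with disjoint supports, the root-$n$ term disappears altogether.

## 6. Discussion

Whether interpretability improves the rate depends on whether the rest of the process can be continued from the null region. For periodic Sobolev backgrounds it cannot, and the minimax rate is unchanged. For quasi-analytic backgrounds it can, and denser measurement keeps helping beyond the usual transition.

The results have limits. The lower bound loses one logarithm and requires $L$ to be large, so the exact exponent for a given $L$ is not determined. The estimators use $\beta$, the design is equally spaced, and the zeros of $\xi$ must be exact. Proposition 2 covers only analytic backgrounds with an eigengap, and the degree of its polynomial may be large. We have not studied finite-sample performance.

## 7. Supplementary Material

Throughout, $K$ denotes a constant that may change between occurrences and does not depend on $n$, $m$ or $\kappa$. Put
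$$D=n^{-1/2}B_H+\varepsilon B,\qquad q=\kappa\sqrt d.$$

### 7.1. *Proof of Theorem 1*

**Step 1: a good event.** Each cell contains at least $2\lceil\beta\rceil$ equally spaced points of each parity. On the fitted polynomials, the empirical and $L^2$ norms are therefore uniformly equivalent. Hence $\widehat X_i=X_i+b_i+z_i$, where $\|b_i\|\le K\varepsilon\|X_i\|_\beta$, and $z_i$ is centered, independent of $X_i$, with $\mathbb E\|z_i\|^2\le Kp/m$. The same holds for $\widetilde X_i$, with independent noise.

Expand $\widehat{\mathcal C}-\mathcal C_n$ accordingly. The terms without noise have expected Hilbert–Schmidt norm $O(\varepsilon)$. The other terms are averages of independent centered operators, with mean squared norm $O\{p/(nm)\}=O(\varepsilon^2)$.

Next, $\mathbb E(ZX)=\lambda\xi$ gives $\mathbb E(ZV)=\{\lambda-\mathbb E(ZA)\}\xi$. Therefore $\mathcal C_n\xi=\mu_n\xi+f_n$, where
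$$\mu_n=\lambda+\frac1n\sum\{Z_iA_i-\mathbb E(ZA)\},\qquad f_n=\frac1n\sum\{Z_iV_i-\mathbb E(ZV)\}\in H.$$
By Markov's inequality, the following hold together with probability at least $1-\alpha/2$:
$$\|\widehat{\mathcal C}-\mathcal C_n\|\le K\varepsilon,\qquad\|\mathcal C_n-\mathcal C\|+|\mu_n-\lambda|+\|f_n\|_H\le Kn^{-1/2},$$
$$\frac1n\sum\|\widehat X_i-X_i\|^2\le K\eta,\qquad\frac1n\sum(A_i^2+\|V_i\|_H^2)\le K.\tag{7}$$
Weyl's inequality then gives $|\widehat\lambda-\lambda|\le K\delta$. Also, by the Cauchy–Schwarz inequality,
$$\widehat{\mathcal C}h\in\mathbb R\xi+K\|h\|(B_H+\varepsilon B)\quad\text{for all }h\in L^2.\tag{8}$$

**Step 2: admissibility.** We show that $\xi$ is admissible, and that every pair $(v,\mu)$ satisfying (2) has
$$(\widehat{\mathcal C}-\mu)v\in\mathbb R\xi+KqD,\qquad\|(\widehat{\mathcal C}-\mu)v\|\le Kq\delta.\tag{9}$$
The map $(f,g)\mapsto\Gamma^{1/2}f+\sqrt\eta\,g$ sends the unit ball of $L^2\oplus L^2$ onto $(\Gamma+\eta)^{1/2}B$. Thus
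$$(\Gamma+\eta)^{1/2}B\subset\Gamma^{1/2}B+\sqrt\eta\,B\subset2(\Gamma+\eta)^{1/2}B.\tag{10}$$
In the known-space version the middle set is $\sqrt n\,D$, which gives (9). Since $(\widehat{\mathcal C}-\mu_n)\xi\in KD$, the function $\xi$ is admissible for large $\kappa_0$.

For the adaptive version, put $T=(\mathcal C+\eta)^{-1/2}$. Then $\mathbb E\|TX\|^2=d-1$. Assumption 3 and Minkowski's inequality give $\mathbb E\|TX\|^4\le Ld^2$. By Chebyshev's inequality, with probability at least $1-\alpha/2$,
$$\|T(\mathcal C_n-\mathcal C)T\|+\Big|\frac1n\sum\|TX_i\|^2-(d-1)\Big|\le\frac{Kd}{\sqrt n}\le\frac12,\qquad\|T(\mathcal C_n-\mathcal C)\xi\|\le K\sqrt{d/n}.$$
By (7), $\Gamma\preceq2\mathcal C_n+K\eta$ and $\mathcal C_n\preceq2\Gamma+K\eta$. Hence $\Gamma+\eta$ and $\mathcal C+\eta$ are comparable in the operator order, and $\widehat d-1\asymp n^{-1}\sum\|T\widehat X_i\|^2$. Replacing $\widehat X_i$ by $X_i$ changes the square root of this average by at most $K$, so $\widehat d\asymp d$.

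Moreover, $\|T(\widehat{\mathcal C}-\lambda)\xi\|\le K\sqrt{d/n}+K\varepsilon/\sqrt\eta\le K\sqrt{d/n}$. Thus $\xi$ is admissible. Finally,
$$\Gamma^{1/2}B=\Big\{n^{-1/2}\sum c_i\widehat X_i:\sum c_i^2\le1\Big\}\subset[-K,K]\,\xi+KB_H+K\sqrt\eta\,B,$$
and (9) follows from (10).

**Step 3: stability.** Admissibility of $\xi$ gives $S(\widehat\xi)\le S(\xi)+\varepsilon$. Let $(v,\mu)$ satisfy (2), and put $h=v-\langle v,\xi\rangle\xi$. We have $|\mu-\lambda|\le K\kappa\delta$, so $\mu\ge1/(2L)$ when $c$ is small. Modulo $\mathbb R\xi$,
$$\mu h\equiv\widehat{\mathcal C}h+\langle v,\xi\rangle\widehat{\mathcal C}\xi-(\widehat{\mathcal C}-\mu)v.$$
Apply (8) to the first term and (9) to the other two. With $u=\|h\|+qn^{-1/2}$, we obtain
$$v\in\mathbb R\xi+K(uB_H+q\varepsilon B).\tag{11}$$

We claim that $\|h\|\le Kq\delta$. Under Assumption 2 this holds for every admissible $v$, because $\|h\|\le L\|(\mathcal C-\lambda)v\|\le Kq\delta$.

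Otherwise, take $v=\widehat\xi$ and fix $s\in(2\tau,s_H)$. Every function $v-b\xi$ is supported in $F=\operatorname{supp}\xi\cup\operatorname{supp}v$ and has norm at least $\|h\|$. Also $|F|\le s$ when $c$ is small. Hence (11) gives $\|h\|\le Ku\,\Omega_s(q\varepsilon/u)$. By Lemma 1 below, there is an $x_0>0$ with $K\Omega_s(x_0)\le1/2$. If $q\varepsilon/u\le x_0$, then $\|h\|\le u/2$, so $\|h\|\le qn^{-1/2}$. If not, $\|h\|\le u<q\varepsilon/x_0$. This proves the claim.

Substituting the claim into (11) and using $B_H\subset B$ gives
$$v-b\xi\in KqD\quad\text{for some }b\in\mathbb R.\tag{12}$$
For $v=\widehat\xi$, this is the first inequality in (3). For the second, note that every unit $v$ satisfies
$$1-\ell(v,\xi)^2=\langle v,\xi\rangle^2\le\int_{\operatorname{supp}v}\xi^2\le L^2|\operatorname{supp}v\cap\operatorname{supp}\xi|.\tag{13}$$
Thus $|F|\le2\tau+\varepsilon-(1-\|h\|^2)/L^2\le2\tau-1/(2L^2)$ when $c$ is small. ∎

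LEMMA 1. *If $s<s_H$, then $\Omega_s(x)\to0$ as $x\to0$.*

*Proof.* Let $h_j=f_j+g_j$ with $f_j\in B_H$, $\|g_j\|\to0$ and $S(h_j)\le s$. Every subsequence has a further subsequence along which $g_j\to0$ almost everywhere and $f_j$ converges to some $f$, both weakly in $H$ and uniformly. Fatou's lemma gives $S(f)\le s$, so $f=0$. Hence $\|h_j\|\to0$. ∎

### 7.2. *Proof of Theorem 2*

Part (i) and the upper bound in (iii) follow from Theorem 1. The equivalence (4) follows from (i), (iii) and Lemma 1. It remains to prove the lower bounds.

LEMMA 2. *Let $J\ge1$ be an integer, $0<\zeta<1$ and $M=2J/\zeta$. There are probability measures $\pi_0,\pi_1$ on $[-M,M]$ with $\pi_\iota(\{\iota\})\ge1-\zeta$ for $\iota=0,1$, such that the mixtures $\int N(b\theta,1)\,d\pi_\iota(\theta)$ are within $2^{-J}$ in total variation whenever $|b|M\le1/2$.*

*Proof.* Consider polynomials of degree at most $J$ with the supremum norm on $[-M,M]$. By Bernstein's inequality, the functional $P\mapsto P(1)-P(0)$ has norm at most $2J/M=\zeta$. By the Hahn–Banach theorem it is represented by a signed measure $\nu_+-\nu_-$ of total mass at most $\zeta$. Testing on constants shows that $\nu_+$ and $\nu_-$ have equal mass.

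Normalize $\delta_0+\nu_+$ and $\delta_1+\nu_-$, where $\delta_y$ is a point mass, to obtain $\pi_0$ and $\pi_1$. Their first $J$ moments agree. Expanding the mixture densities in Hermite polynomials bounds their $L^1$ distance by $\{\sum_{i>J}4\cdot4^{-i}/i!\}^{1/2}\le2^{-J}$. ∎

**Step 1: the bound $R_L(\tau)\gtrsim\varepsilon$.** Take $X=Z\xi$ with $Z\sim N(0,1)$ and $\xi=(1-\|g\|^2)^{1/2}\xi_0+g$. Here $\xi_0$ is a smooth unit function supported in $[0,\tau/2]$. The function $g$ is a sum of disjoint smooth bumps of heights $\pm c\varepsilon$ filling $[\tau/2,\tau]$, so $\|g\|$ does not depend on the signs.

If the first term in the definition of $p$ is the smaller one, place one bump between each pair of consecutive design points. All sign patterns then give the same law of the data, and the bound follows.

Otherwise, use bumps of width $1/p$. Even when the $Z_i$ are revealed, all Kullback–Leibler divergences are at most $Kc^2nm\varepsilon^2\le Kc^2p$. The Varshamov–Gilbert bound and Fano's inequality (Tsybakov, 2009, Chapter 2) give the result for small $c$.

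**Step 2: a nearly extremal background.** Put $x=\sqrt n\,\varepsilon$. By Step 1, we may assume that $\Omega_s(x)/x$ exceeds a large constant. Since $\Omega_s(x)\le1+x$, the number $x$ is then small. This forces $p=\lfloor(nm)^{1/(2\beta+1)}\rfloor$, so $nm\varepsilon^2\le Kp$.

Choose $h=2\psi+g$ with $S(h)\le s$, $\|\psi\|_H\le1/2$, $\|g\|\le x$ and $\|h\|\ge\Omega_s(x)/2$. Then $\|\psi\|\ge\Omega_s(x)/8$. Fix $\zeta\in(0,1/4)$ so small that
$$\frac{(1+2\zeta)(s+\zeta)}{2(1-\zeta)}+2\zeta+2\zeta(1+2\zeta)\le\tau.\tag{14}$$
Constants below may depend on $\zeta$, but not on $\psi$.

By Chebyshev's inequality, the set $W=\{|\psi|>x/\sqrt\zeta\}$ has measure at most $s+\zeta$. Call one of the $p$ cells *loud* if $W$ fills more than a fraction $1-\zeta$ of it, and *quiet* otherwise. Let $\phi_1,\dots,\phi_p\ge0$ be a smooth partition of unity, with $\phi_j$ supported within $\zeta/p$ of cell $j$ and $\|\phi_j^{(i)}\|_\infty\le Kp^i$ for $i\le\lceil\beta\rceil$.

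On a quiet cell and its two neighbors, $\psi$ differs from its Taylor polynomial by a function whose $i$th derivative is $O(\varepsilon p^i)$ for $i<\beta$. Since $\varepsilon\le x$, this polynomial is $O(x)$ on a set of measure at least $\zeta/p$. The inequalities of Remez and Markov bound its $i$th derivative by $Kxp^i$ on all three cells. Consequently, for quiet $j$,
$$\|\psi\phi_j\|_\infty\le Kx,\qquad\|\psi\phi_j\|_\beta\le Kxp^\beta=K\sqrt n.\tag{15}$$
At most two of the $\phi_j$ are nonzero at any point. So (15) also holds for sums over quiet cells with coefficients in $[-1,1]$.

Put $\psi_*=\psi-\sum_{\rm quiet}\psi\phi_j$. Then $\|\psi_*\|_\beta\le K\sqrt n$ and $S(\psi_*)\le(1+2\zeta)(s+\zeta)/(1-\zeta)$. Let $\chi$ be a smooth step from 1 to 0, with a transition of length $\zeta$ centered at a median of $\operatorname{supp}\psi_*$. Both $\chi\psi_*$ and $(1-\chi)\psi_*$ have support length at most $S(\psi_*)/2+\zeta$.

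**Step 3: two families of laws.** Fix two smooth unit functions supported on disjoint intervals of length $\zeta$. One of them, which we call $\xi_0$, satisfies $\langle\psi,\xi_0\rangle^2\le\|\psi\|^2/2$. Apply Lemma 2 with $J=\lceil2\log_2p\rceil$, and put $t=c/(M\sqrt n)$ for a small constant $c$. For $\theta_j\in[-M,M]$, define
$$g_{0,\theta}=\xi_0+t\Big(\chi\psi_*+\sum_{\rm quiet}\theta_j\psi\phi_j\Big),$$
$$g_{1,\theta}=g_{0,\theta}-t\psi=\xi_0+t\Big\{(\chi-1)\psi_*+\sum_{\rm quiet}(\theta_j-1)\psi\phi_j\Big\}.$$
These functions have bounded Hölder norms, by (15), and lie within $c/\sqrt n$ of $\xi_0$ in $L^2$.

Let $P_{\iota,\theta}$ be the law of the data when
$$X=Z\xi+U(\psi-\langle\psi,\xi\rangle\xi),\qquad\xi=g_{\iota,\theta}/\|g_{\iota,\theta}\|,$$
with $Z,U$ independent standard normal. The leading eigenfunction is $\xi$, with eigenvalue 1, and $\lambda_2\le1/4$.

Under hypothesis $\iota$, draw the $\theta_j$ independently from $\pi_\iota$. With probability $1-o(1)$, at most $2\zeta p$ of them differ from $\iota$. Then $S(\xi)\le\tau$ by (14), and Assumptions 1–3 hold with $V=U\psi$ and a fixed $L_0$.

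**Step 4: the mixtures are close.** Under $P_{\iota,\theta}$ we can write $X=G_1g_{0,\theta}+G_2\psi$, where
$$G_1=\frac{Z-\langle\psi,\xi\rangle U}{\|g_{\iota,\theta}\|},\qquad G_2=U-\iota tG_1.$$
Let $Q_\theta$ be the law of the data when $(G_1,G_2)$ is replaced by $(G,U)$, with $G=Z-\langle\psi,\xi_0\rangle U$. The two Gaussian pairs have uniformly nonsingular covariance matrices that differ by $O(c/\sqrt n)$. By Pinsker's inequality, $P_{\iota,\theta}$ and $Q_\theta$ are within $Kc$ in total variation.

To compare the two mixtures of $Q_\theta$, condition on the $n$ copies of $(G,U)$, whose law does not depend on $\theta$. With probability $1-o(1)$, the squares of the copies of $G$ sum to at most $2n$. The standardized data form a Gaussian vector with identity covariance and a mean that is affine in $\theta$. By (15), the coefficient vector of $\theta_j$ has squared length at most
$$Kn\,\frac mp\,t^2x^2=\frac{Kc^2nm\varepsilon^2}{pM^2}\le\frac1{4M^2}$$
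for small $c$.

Change the priors one coordinate at a time, conditioning on the other coordinates. Each change costs at most $2^{-J}$, by Lemma 2, so the total is at most $1/p$. The two mixtures of $P_{\iota,\theta}$ are therefore within $Kc+o(1)\le1/4$ in total variation.

**Step 5: the targets are far apart.** For any $\theta,\theta'$, (15) gives
$$\|g_{0,\theta}-g_{1,\theta'}-t\psi\|\le KMtx\le K\varepsilon.$$
For small $c$, the distance from $\psi$ to $\mathbb Rg_{0,\theta}$ is at least $\|\psi\|/2$. Hence targets from different families are at $\ell$-distance at least $t\|\psi\|/4-K\varepsilon$.

If $t\|\psi\|\le8K\varepsilon$, Step 1 already gives $R_L(\tau)\gtrsim t\|\psi\|$. Otherwise the separation is at least $\Delta=t\|\psi\|/8$. The loss $\ell$ is a metric on lines. So if $R_L(\tau)<\Delta/3$, choosing the family nearer to a near-minimax estimate gives a test whose two error probabilities sum to at most $1/2+o(1)$. By Step 4 that sum is at least $3/4$, a contradiction. In either case
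$$R_L(\tau)\gtrsim t\|\psi\|\gtrsim r(s)/\log(nm),$$
which proves (ii).

For (iii), fix $\psi\in H$ with $\|\psi\|_H=1/2$ and $s=S(\psi)<2\tau$. Repeat the construction with $\psi_*=\psi$, no quiet cells, and $M=1$. The two laws are within $Kc$ in total variation, and their targets are separated by $t\|\psi\|/4\asymp n^{-1/2}$. Together with Step 1, this proves (iii). ∎

### 7.3. *Proof of Proposition 1*

Choose a nonzero smooth $\varphi$, supported in a compact subinterval of $(0,1)$ on which $\xi\ne0$, with $\langle\varphi,\xi\rangle=\langle\varphi^{(4)},\xi\rangle=0$. On the event in question and for large $n$, the function $v$ has no zero on this subinterval. Hence $S(v+y\varphi)\le S(v)$ for all $y$, and $v+y\varphi$ agrees with $v$ on the true null region.

The ratio in (1) must therefore be stationary at $y=0$:
$$\langle\mathcal C_nv,\varphi\rangle=\mu\langle v,\varphi+\gamma\varphi^{(4)}\rangle,\qquad0\le\mu\le\|\mathcal C_n\|.$$
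It follows that $|\langle\mathcal C_n\xi,\varphi\rangle|\le K\|\mathcal C_n\|t_n$. But $\sqrt n\langle\mathcal C_n\xi,\varphi\rangle$ is asymptotically normal with variance $\lambda\langle\mathcal C\varphi,\varphi\rangle>0$. The probability of the event thus tends to zero. ∎

### 7.4. *Proof of Theorem 3*

By (4), it suffices to show that $s_H=1$ if the series diverges and $s_H=0$ if it converges.

A theorem of Beurling (Koosis, 1988, Chapter VII.B) states the following. If a periodic $f\in L^2$ satisfies
$$\sum_{j\ge1}j^{-2}\log\Big(\sum_{i\le-j}|f_i|^2\Big)=-\infty$$
and vanishes on a set of positive measure, then $f=0$. For $f\in H_w$ the inner sum is $O(e^{-2w(j)})$. This settles the divergent case.

In the convergent case we use a classical convolution construction (see Ingham, 1934). Put $y_i=\min\{j\ge1:w(j)+\log j\ge i\}$. Then
$$\sum_{i\ge1}\frac1{y_i}=\sum_{j\ge1}\frac{\#\{i:y_i\le j\}}{j(j+1)}\le\sum_{j\ge1}\frac{w(j)+\log j}{j^2}<\infty.$$
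Let $f$ be the periodized density of a sum of independent uniform variables on $[-1/y_i,1/y_i]$, $i\ge i_0$. Each $i\ge i_0$ with $y_i\le j$ contributes a factor of modulus at most $1/(2\pi)<1/e$ to $f_j$. Thus $|f_j|\le e^{i_0-w(j)}/j$ for $j\geq1$, and $f\in H_w$. Finally, $S(f)\le2\sum_{i\ge i_0}1/y_i\to0$ as $i_0\to\infty$. ∎

### 7.5. *Proof of Theorem 4*

We first derive (5). By symmetry, $u_{[s/2,1-s/2]}$ solves a mixed boundary problem on $[0,1/2]\times[0,a]$. The map $z\mapsto\operatorname{sn}^2(2K_az,k_a)$ sends this rectangle onto the upper half-plane. The boundary values become 1 on $(b,1)$ and 0 on $(k_a^{-2},\infty)$, with Neumann conditions elsewhere. The Schwarz–Christoffel map $I$ sends the half-plane onto a rectangle in which the solution is linear, and (5) follows.

In particular, $\omega(a,s)$ is continuous. By the maximum principle, it is strictly decreasing in $s$.

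LEMMA 3. *For $w(j)=2\pi aj$ and $0<s<1$, we have $\Omega_s(x)=x^{\omega(a,s)+o(1)}$ as $x\to0$.*

*Proof.* We use the symmetrization theorem of Baernstein (1974). For a domain in the unit disk, consider the harmonic measure of the part of its boundary on the unit circle. Its maximum on any circle centered at 0 is at most the corresponding value for the circularly symmetrized domain at the positive real point of that circle.

Map $\Sigma_a$ onto an annulus of outer radius 1. On the middle circle, $1-u_E$ is twice the harmonic measure of the outer circle in the slit annulus, by reflection. Symmetrization replaces $E$ by one arc of the same length. Hence
$$u_E(y)\ge\omega(a,1-|E|)\quad\text{for all real }y.\tag{16}$$

For the upper bound, let $h=f+g$ with $f\in B_H$, $\|g\|\le x\le1$ and $S(h)\le s$. Fix a small $\zeta>0$. The set $\{|f|\le x/\sqrt\zeta\}$ has measure at least $1-s-\zeta$. Since $f$ is analytic, this set contains a finite union $E$ of closed arcs of exactly that measure. The Cauchy–Schwarz inequality bounds $|f|$ on $\Sigma_{a-\zeta}$ by a constant $K_\zeta$. As $\log|f|$ is subharmonic, (16) gives $|f|\le K_\zeta x^{\omega(a-\zeta,s+\zeta)}$ on the real circle. The upper bound follows because $\zeta$ is arbitrary.

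For the lower bound, let $E=[s/2,1-s/2]$ and
$$\Phi(z)=\prod_{j\in\mathbb Z}\tanh^2\frac{\pi(z-j)}{4a}.$$
This function is analytic on $\Sigma_a$, real on the real circle, of modulus 1 on $\partial\Sigma_a$, and zero only at 0. So $-\log|\Phi|$ is a positive multiple of the Green function with pole 0. The function $u_E$ is superharmonic and vanishes on $\partial\Sigma_a$. The Riesz decomposition therefore gives
$$u_E(z)=-\int\log|\Phi(z-y)|\,d\nu(y)$$
for a positive measure $\nu$ on $E$ of finite mass $\nu_0$.

Choose $J$-point configurations in $E$ whose empirical measures converge weakly to $\nu/\nu_0$, and put $f_J(z)=\prod_{i\le J}\Phi(z-y_i)$. Since $|f_J|\le1$ on $\Sigma_a$, Parseval's identity gives $\|f_J\|_H\le K$. Approximating $-\log|\Phi|$ from below by its continuous truncations, and applying Dini's theorem on $E$, gives
$$\sup_E|f_J|\le\exp[-\{1-o(1)\}J/\nu_0].$$
Also, $-(\nu_0/J)\log|f_J|\to u_E$ uniformly near 0.

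Take $J=\lceil(1+\zeta)\nu_0\log(1/x)\rceil$. For small $x$, the function $f_J1_{E^c}$ lies in $K(B_H+xB)$ and has support length $s$. Its norm is at least $c_\zeta x^{(1+\zeta)\{\omega(a,s)+\zeta\}}$. Again $\zeta$ is arbitrary. ∎

When $m\ge n^{1/(2\beta)}$, the number $x=\sqrt n\,\varepsilon$ is bounded and $\varepsilon\asymp(nm)^{-\beta/(2\beta+1)}$. For $s<2\tau$, strict monotonicity and Lemma 3 give $\Omega_s(x)\lesssim x^{\omega}$. Since $2\tau<1=s_H$, Theorem 1 yields (6) under Assumption 1 alone.

Given $\omega'>\omega$, choose $s<2\tau$ with $\omega(a,s)<\omega'$. Then $\Omega_s(x)\gtrsim x^{\omega'}$, and Theorem 2(ii) completes the proof. ∎

### 7.6. *Proof of Proposition 2*

Work on the event (7), with the known-space weights and $\kappa=\kappa_0$. The function $\widetilde\xi$ is admissible, because its residual in (2) is zero. By (12),
$$\widetilde\xi=b\xi+f_0+g,\qquad\|f_0\|_H\le Kn^{-1/2},\qquad\|g\|\le K\varepsilon,$$
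and $|b|\ge1/2$ for large $n,m$. Since $\varepsilon\ge(nm)^{-1/2}$, we can move the Fourier tail of $f_0$ into $g$ and assume that $f_0\in\mathcal T$.

Put $\zeta=1/(8L^2)$. For large $K_3$, the set $E=\{\xi=0,\ |g|\le K_3\varepsilon\}$ has measure at least $1-\tau-\zeta>1/4$. If all points of a trial fall in $E$, then $f_0$ is feasible.

The sets $\{|\widetilde\xi-f|>K_3\varepsilon\}$, $f\in\mathcal T$, form a class of VC dimension $O(\log nm)$. By the net theorem of Haussler and Welzl (1987), a uniform sample from $E$ of size $O_\zeta(\log nm)$ meets, with probability at least $1/2$, every such set that covers more than a fraction $\zeta$ of $E$. Choose $K_4$ accordingly. A trial then records a function with $S(v)\le\tau+2\zeta$ with probability at least $4^{-\lceil K_4\log(nm)\rceil}/2$. For large $K_5$, some trial does so with probability at least $1-\alpha/2$.

Every recorded function satisfies $v-b\xi\in KD$, since thresholding changes it by at most $K_3\varepsilon$. By (13), for the selected $v$ this difference has support length at most $2\tau+2\zeta-1/(2L^2)=2\tau-1/(4L^2)$. Lemma 3 now gives the rate (6). ∎

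### 7.7. *Proof of Theorem 5*

In (i), let $H$ be the span of the other eigenfunctions with positive eigenvalues, normed by a large multiple of $\|\cdot\|$. Assumptions 1–3 then hold for some $L$, and $d$ is bounded. In both cases, Theorem 1 shows that $\ell(\widehat\xi,\xi)\to0$ in probability, and that $S(\widehat\xi)\le S(\xi)+\varepsilon$ with probability tending to one.

By (13), the integral of $\xi^2$ over $\operatorname{supp}\xi\setminus\operatorname{supp}\widehat\xi$ tends to zero in probability. So does the measure of this set, because $\xi^2>0$ on it. The bound on $S(\widehat\xi)$ then gives $|N\cap\operatorname{supp}\widehat\xi|\to0$. This proves the claim about the supports.

Put $F=\operatorname{supp}\xi\cup\operatorname{supp}\widehat\xi$. Since $|F|\to S(\xi)$ in probability, part (ii) follows from the first inequality in (3), Lemma 3 and the continuity of $\omega$.

For (i), the Gram matrix of the other eigenfunctions on $F^c$ converges in probability to their Gram matrix on $N$, which is nonsingular. With probability tending to one, therefore, $\|f\|\le K\|f1_{F^c}\|$ for all $f\in H$. If $h=f+g$ is supported in $F$ and $\|g\|\le x$, then $\|f1_{F^c}\|\le x$, so $\|h\|\le Kx$. Thus $\Omega(F;x)\le Kx$, and (3) gives $\ell(\widehat\xi,\xi)=O_P(\kappa\varepsilon)$. ∎
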